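# γ-matrices and circulant matrices: the largest possible gain in Toeplitz preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by using γ-matrices instead of symmetric circulant matrices to precondition a real symmetric positive definite Toeplitz matrix of order $n\ge3$. The squared Frobenius error is at least $5/6$ of the circulant one for even $n$, and at least $1/2$ of it for odd $n$. Both constants are asymptotically attained. The supremum of the ratio between the two best condition numbers is exactly $1/\sin^2(2\pi/n)$ for even $n$ and $1/\sin^2(\pi/n)$ for odd $n$. For fixed $1<\kappa<R$ we construct matrices, one for each $n$, whose Frobenius-optimal γ-preconditioner gives condition number at most $\kappa$, while every symmetric circulant preconditioner leaves at least order $\log n$ eigenvalues outside $[1,R]$. This order cannot be exceeded with γ-matrices, nor with any orthogonally diagonalizable real algebra containing the symmetric circulant matrices.

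## 1 Introduction

Symmetric Toeplitz systems occur in convolution equations, time series and image restoration, and they are often solved by the preconditioned conjugate gradient method (see, e.g., [6]). A standard preconditioner is the circulant matrix of T. Chan [7], which is the nearest one in the Frobenius norm.

Several real algebras are obtained by adding reverse circulant matrices to the symmetric circulant ones. Examples are the Hartley algebra [3], some other algebras of Hartley type (see, e.g., [5], [9]), and the γ-matrices of Boccuto, Gerace, Giorgetti and Greco [4], which coincide with the algebra $\alpha$ of [15, Table 4]. In [4] the γ-matrix nearest to a symmetric Toeplitz matrix is computed, and a clustering theorem is given in the Wiener class. Circulant matrices have the same clustering property, so this theorem does not measure the benefit of the larger algebra.

The closest earlier results are the formulas and comparisons for Frobenius approximations in [3], [5] and [9], and the low rank corrections for algebras of Hartley type in [15]. Negative results are known for discontinuous generating functions [16], multilevel matrices [14] and Cauchy-like transforms [10]. To our knowledge, the largest gain over circulant matrices has not been determined. We also know of no earlier example in which γ-matrices outperform *all* symmetric circulant preconditioners by an unbounded factor.

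In this paper we measure the gain in three ways.

- **Frobenius norm** (Theorem 3.1). The γ-matrices remove at most $1/6$ of the squared error when $n$ is even, and at most $1/2$ when $n$ is odd. Neither constant can be lowered.
- **Condition number** (Theorem 4.2). The best condition numbers $\kappa_{\mathcal C}$ and $\kappa_{\mathcal G}$ given by symmetric circulant matrices and by γ-matrices satisfy
$$\sqrt{\kappa_{\mathcal C}}-\frac1{\sqrt{\kappa_{\mathcal C}}}\le\frac1{\sigma_n}\Bigl(\sqrt{\kappa_{\mathcal G}}-\frac1{\sqrt{\kappa_{\mathcal G}}}\Bigr),$$
where $\sigma_n=\sin(2\pi/n)$ for even $n$ and $\sigma_n=\sin(\pi/n)$ for odd $n$. For each $n\geq3$, every point of the equality curve is approached.
- **Outliers** (Theorem 5.4). Let $1<\kappa\le2$, $R\ge20$ and $\Omega=R/(\kappa-1)^2$. Among the matrices for which a γ-matrix gives condition number at most $\kappa$, the largest number of eigenvalues left outside $[1,R]$ by the best symmetric circulant preconditioner lies between
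$$2\Bigl\lfloor\frac{\log n}{\log(300\,\Omega)}\Bigr\rfloor\qquad\text{and}\qquad1+\frac{2\log n}{\log\Omega}.$$

All our examples use the Frobenius-optimal γ-matrix considered in [4]. They are constructed separately for each $n$, and we do not claim that they come from a single generating function.

Section 2 describes Toeplitz matrices in suitable Fourier bases. Sections 3 and 4 treat the Frobenius norm and the condition number. Section 5 treats the outliers and derives an unbounded gap in the number of conjugate gradient steps.

## 2 Spectral description of symmetric Toeplitz matrices

Let $n\ge3$, $h=\lfloor(n-1)/2\rfloor$ and $\theta_j=2\pi j/n$. Components of vectors are indexed by $k=0,\dots,n-1$. For $j=1,\dots,h$, let $V_j$ be the plane spanned by
$$\mathbf q^{(j)}=\sqrt{2/n}\,(\cos k\theta_j)_k,\qquad\mathbf q^{(n-j)}=\sqrt{2/n}\,(\sin k\theta_j)_k.$$
Let $V_0$ be spanned by $\mathbf q^{(0)}=n^{-1/2}(1)_k$ and, for even $n$, let $V_{n/2}$ be spanned by $\mathbf q^{(n/2)}=n^{-1/2}((-1)^k)_k$. We consider three spaces $\mathcal C_n\subset\mathcal G_n\subset\mathcal K_n$ of real symmetric matrices:

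- $\mathcal C_n$ consists of those acting as a scalar on each $V_j$, that is, of the symmetric circulant matrices;
- $\mathcal G_n$ consists of those which are diagonal in the basis $(\mathbf q^{(j)})_j$, that is, of the γ-matrices;
- $\mathcal K_n$ consists of those which map each $V_j$ into itself.

The orthogonal projectors onto the $V_j$ belong to $\mathcal C_n$. Hence $\mathcal K_n$ contains every real algebra which is diagonalized by an orthogonal matrix and contains $\mathcal C_n$.

We denote by $C_n(X)$, $G_n(X)$ and $K_n(X)$ the Frobenius projections of a symmetric matrix $X$ onto these spaces. In the basis $(\mathbf q^{(j)})_j$, the map $K_n$ keeps the diagonal blocks corresponding to the $V_j$, the map $G_n$ keeps the diagonal, and $C_n$ averages the diagonal of each block.

We write $X\le Y$ when $Y-X$ is positive semidefinite, and $X<Y$ when it is positive definite. Preconditioners are always positive definite, and a *circulant preconditioner* always belongs to $\mathcal C_n$. For positive definite $P$ and $T$, $\operatorname{cond}(P,T)$ is the ratio of the largest to the smallest eigenvalue of $P^{-1}T$.

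Let $\mathcal T_n$ be the space of real symmetric Toeplitz matrices $T=(t_{|k-l|})_{k,l}$. For $-h\le j\le\lfloor n/2\rfloor$, set
$$\mathbf f_j=\frac1{\sqrt n}\bigl(e^{\mathrm i(k+1/2)\theta_j}\bigr)_k,\qquad c_j=\mathbf f_j^*T\mathbf f_j,\qquad s_j=-\frac1n\sum_{d=1}^{n-1}t_d\sin d\theta_j.$$
The $\mathbf f_j$ form an orthonormal basis. The next lemma is a form of the known Cauchy-like structure of Toeplitz matrices (see, e.g., [12], [15]).

**Lemma 2.1.** *For $T\in\mathcal T_n$ and $j\ne l$, one has*
$$\mathbf f_j^*T\mathbf f_l=\frac{s_j-s_l}{\sin((\theta_j-\theta_l)/2)}.\tag{1}$$
*Moreover, $T\mapsto(c_0,\dots,c_{\lfloor n/2\rfloor},s_1,\dots,s_h)$ is a linear bijection of $\mathcal T_n$ onto $\mathbb R^n$.*

*Proof.* Put $\varphi=\theta_l-\theta_j$. The coefficient of $t_0$ in $n\,\mathbf f_j^*T\mathbf f_l$ is zero. Since $e^{\mathrm in\varphi}=1$, the coefficient of $t_d$, $d\ge1$, is
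$$\bigl(e^{-\mathrm id\theta_j}+e^{\mathrm id\theta_l}\bigr)\sum_{k=0}^{n-d-1}e^{\mathrm i(k+1/2)\varphi}=\bigl(e^{-\mathrm id\theta_j}+e^{\mathrm id\theta_l}\bigr)\frac{e^{-\mathrm id\varphi}-1}{2\mathrm i\sin(\varphi/2)}=\frac{\sin d\theta_j-\sin d\theta_l}{\sin(\varphi/2)}.$$
This gives (1). We have $c_{-j}=c_j$, $s_{-j}=-s_j$, $s_0=0$, and $s_{n/2}=0$ for even $n$. So the $n$ listed numbers determine $T$, and the map is bijective because $\dim\mathcal T_n=n$. ∎

For $j=1,\dots,h$, define
$$\mathbf e_j^+=\frac{\mathbf f_j+\mathbf f_{-j}}{\sqrt2},\qquad\mathbf e_j^-=\frac{\mathbf f_j-\mathbf f_{-j}}{\mathrm i\sqrt2},\qquad y_j=\tan\frac{\theta_j}2,\qquad w_j=\cos\frac{\theta_j}2.$$
Note that $1/n\le y_1<\dots<y_h\le n$. The real basis $\mathbf e_j^+,\mathbf e_j^-$ of $V_j$ is obtained by rotating $\mathbf q^{(j)},\mathbf q^{(n-j)}$ through the angle $\theta_j/2$.

Let $J$ be the matrix reversing the order of the components. Then $J\mathbf e_j^\pm=\pm\mathbf e_j^\pm$ and $JT=TJ$, so that $(\mathbf e_j^+)^TT\mathbf e_l^-=0$. Put $A_{jl}=\mathbf f_j^*T\mathbf f_l$ and $B_{jl}=\mathbf f_j^*T\mathbf f_{-l}$ for $1\le j,l\le h$. From (1) we obtain $T^\pm_{jl}:=(\mathbf e_j^\pm)^TT\mathbf e_l^\pm=A_{jl}\pm B_{jl}$ and
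$$(y_j-y_l)A_{jl}=\frac{s_j-s_l}{w_jw_l},\qquad(y_j+y_l)B_{jl}=\frac{s_j+s_l}{w_jw_l}.\tag{2}$$
In particular,
$$K_n(T)\,\mathbf e_j^\pm=(c_j\pm z_j)\,\mathbf e_j^\pm,\qquad z_j:=B_{jj}=\frac{2s_j}{\sin\theta_j}=\frac{s_j}{w_j^2y_j}.\tag{3}$$
In the basis $\mathbf q^{(j)},\mathbf q^{(n-j)}$, the same block of $K_n(T)$ is
$$\begin{pmatrix}c_j+z_j\cos\theta_j&-z_j\sin\theta_j\\-z_j\sin\theta_j&c_j-z_j\cos\theta_j\end{pmatrix}.\tag{4}$$

We will use the function $\psi(x)=(x-1)^2/x$. It satisfies $\psi(x)=\psi(1/x)$, and on $[1,\infty)$ it is increasing and bounded by $x$. The following fact is classical (see, e.g., [11]).

**Lemma 2.2.** *Let $X$ be a real positive definite $2\times2$ matrix, and put $\rho=|x_{12}|/\sqrt{x_{11}x_{22}}$. The minimum of $\operatorname{cond}(D,X)$ over positive diagonal matrices $D$ is $\kappa_X=(1+\rho)/(1-\rho)$. It is attained at the diagonal of $X$, and*
$$\psi(\kappa_X)=\frac{4\rho^2}{1-\rho^2}=\frac{4x_{12}^2}{\det X}.$$

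*Proof.* At the vectors $(x_{11}^{-1/2},\pm x_{22}^{-1/2})^T$, the quadratic form of $D$ takes equal values, while that of $X$ takes the values $2(1+\rho)$ and $2(1-\rho)$. If $D$ is the diagonal of $X$, then $D^{-1}X$ has eigenvalues $1\pm\rho$. The last formula follows by substitution. ∎

In particular, let $X$ represent, in the basis $\mathbf q^{(j)},\mathbf q^{(n-j)}$, the operator with eigenvectors $\mathbf e_j^\pm$ and eigenvalues $x_\pm>0$. Then $2|x_{12}|=|x_+-x_-|\sin\theta_j$, and so
$$\psi(\kappa_X)=\sin^2\theta_j\;\psi(x_+/x_-).\tag{5}$$

**Lemma 2.3.** *Let $V$ be the sum of some planes $V_j$, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Let $T_0\in\mathcal T_n$ satisfy $c_j>|z_j|$ when $V_j\subset V$, and $c_j=s_j=0$ for the other $j\geq0$. Put $T_L=T_0+L\Pi\in\mathcal T_n$, and let $P_L$ denote either $G_n(T_L)$ or $K_n(T_L)$. Then, as $L\to\infty$,*
$$P_L^{-1/2}T_LP_L^{-1/2}\longrightarrow P_V^{-1/2}T_VP_V^{-1/2}\oplus I,$$
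*where $P_V$ and $T_V$ are the compressions of $P_0$ and $T_0$ to $V$.*

*Proof.* Since $\Pi\in\mathcal C_n$, we have $P_L=P_V\oplus LI$. So the off-diagonal blocks are $O(L^{-1/2})$, and the block on $V^\perp$ is $I+O(L^{-1})$. ∎

## 3 Approximation in the Frobenius norm

Put $\mu_n=6$ when $n$ is even and $\mu_n=2$ when $n$ is odd.

**Theorem 3.1.** *The following assertions hold.*

3.1.1) *For every $T\in\mathcal T_n$,*
$$\|T-G_n(T)\|_F^2\ge\Bigl(1-\frac1{\mu_n}\Bigr)\|T-C_n(T)\|_F^2.$$

3.1.2) *For every $T\in\mathcal T_n$,*
$$\|T-K_n(T)\|_F^2\ge\Bigl(1-\frac1{\mu_n}-\frac1{n-1}\Bigr)\|T-C_n(T)\|_F^2.$$

3.1.3) *There are positive definite $T\in\mathcal T_n$ for which $\|T-G_n(T)\|_F^2/\|T-C_n(T)\|_F^2$ tends to $5/6$ along the even integers and to $1/2$ along the odd integers.*

*Proof.* Put $E=\|T-C_n(T)\|_F^2$ and
$$\Gamma=2\sum_{j=1}^hz_j^2\cos^2\theta_j,\qquad H=2\sum_{j=1}^hz_j^2\sin^2\theta_j.$$
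By (4), $\|T-G_n(T)\|_F^2=E-\Gamma$ and $\|T-K_n(T)\|_F^2=E-\Gamma-H$.

Let $(d_k)$ be the odd $n$-periodic sequence with $d_0=0$ and $d_k=t_k-t_{n-k}$ for $0<k<n$. The entries of $C_n(T)$ on the diagonals $\pm k$ are $((n-k)t_k+kt_{n-k})/n$ (see [7]). So those of $T-C_n(T)$ are $kd_k/n$. Pairing $k$ with $n-k$, we get
$$E=\frac2{n^2}\sum_{k=1}^{n-1}(n-k)k^2d_k^2=\frac1n\sum_{k=1}^{n-1}k(n-k)d_k^2.\tag{6}$$

For $k\in\mathbb Z$, define $b_k=\sum_{j=1}^hz_j\cos k\theta_j$ and $\beta_k=b_{k+1}+b_{k-1}$. Since $\sum_{k=0}^{n-1}d_k\sin k\theta_j=-2ns_j$, the sine expansion of $(d_k)$ gives
$$d_k=-2\sum_{j=1}^hz_j\sin\theta_j\sin k\theta_j=b_{k+1}-b_{k-1}.$$
Moreover, $\beta_k=2\sum_jz_j\cos\theta_j\cos k\theta_j$. By orthogonality,
$$\sum_{k=0}^{n-1}\beta_k^2=n\Gamma,\qquad\sum_{k=0}^{n-1}d_k^2=nH.\tag{7}$$

Let $g_0$ and $g_1$ be the piecewise linear functions interpolating $(b_k)$ at the even and at the odd integers, respectively. They are even and $2n$-periodic. Since $0<2\theta_j<2\pi$,
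$$\int_0^ng_p=\sum_{i=0}^{n-1}b_{2i+p}=0,\qquad p=0,1.$$
When $n$ is even, both functions are also $n$-periodic, and so $g_p(n-x)=g_p(x)$.

The orthonormal Legendre polynomials $P_\ell$ on $[0,n]$ satisfy $-(x(n-x)P_\ell')'=\ell(\ell+1)P_\ell$. Their derivatives are therefore orthogonal for the weight $x(n-x)$, and Bessel's inequality yields
$$\int_0^nx(n-x)\,g_p'^2\ \ge\ \sum_{\ell\ge0}\ell(\ell+1)\Bigl(\int_0^ng_pP_\ell\Bigr)^2\ \ge\ \mu_n\int_0^ng_p^2.\tag{8}$$
Here we used that $g_p$ is orthogonal to $P_0$, and also to $P_1$ when $n$ is even.

On $[k-1,k+1]$, the interpolant with nodes $k\pm1$ equals $(\beta_k+(x-k)d_k)/2$. It is constant when $k=0$ or $k=n$. Integrating these pieces and using (6) and (7), we find
$$\int_0^n(g_0^2+g_1^2)=\frac n2\Bigl(\Gamma+\frac H3\Bigr),\qquad\int_0^nx(n-x)(g_0'^2+g_1'^2)=\frac n2\Bigl(E-\frac H3\Bigr).$$
Thus (8) gives $\mu_n\Gamma\le E$, which is 3.1.1). From (6) and (7) we also have $(n-1)H\le E$, and 3.1.2) follows.

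Now we turn to 3.1.3). For even $n$, take $t_k=n-k$. Then $T$ is the Gram matrix of $n$ consecutive translates of the indicator function of $[0,n]$, so it is positive definite. Summing the series for $s_j$ gives $z_j=-1/(2\sin^2(\pi j/n))$. By (6) and Fatou's lemma,
$$\frac E{n^4}\to\int_0^1x(1-x)(1-2x)^2dx=\frac1{30},\qquad\liminf\frac\Gamma{n^4}\ge\frac12\sum_{j\ge1}\frac1{(\pi j)^4}=\frac1{180}.$$

For odd $n$, take $t_0=2$ and $t_k=(-1)^k$ for $k\ge1$. Then $T$ is the identity plus a positive semidefinite matrix of rank one. We have $E=2(n^2-1)/3$ and $z_j=1/(n\cos^2(\pi j/n))$. Writing $j=(n-i)/2$, we get
$$\liminf\frac\Gamma{n^2}\ge\sum_{i\ge1,\ i\text{ odd}}\frac{32}{(\pi i)^4}=\frac13.$$
In both cases $\liminf\Gamma/E\ge1/\mu_n$. Together with 3.1.1), this proves the assertion. ∎

## 4 Condition number of the preconditioned matrix

For positive definite $T\in\mathcal T_n$, let $\kappa_{\mathcal C}(T)$ and $\kappa_{\mathcal G}(T)$ be the infima of $\operatorname{cond}(P,T)$ over the preconditioners in $\mathcal C_n$ and in $\mathcal G_n$. The number $\sigma_n$ of the Introduction equals $\min_{1\le j\le h}\sin\theta_j$.

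Let $W_\pm=\ker(J\mp I)$. In $W_+$ we use the basis formed by $\mathbf q^{(0)}$ and the $\mathbf e_j^+$. In $W_-$ we use the $\mathbf e_j^-$, together with $\mathbf q^{(n/2)}$ for even $n$. Accordingly, we write $T=S_+\oplus S_-$. The next lemma reduces our problem to matrices of order two. Its proof uses a monotone iteration of a kind familiar from nonlinear matrix equations (see, e.g., [1]).

**Lemma 4.1.** *Let $G\in\mathcal G_n$ be positive definite, with $G<T<\kappa G$. Then there are diagonal matrices $L_\pm$, $U_\pm$ on $W_\pm$ such that*
$$L_\pm\le S_\pm\le U_\pm,\qquad G\le U_+\oplus L_-\le\kappa G,\qquad G\le L_+\oplus U_-\le\kappa G.$$

*Proof.* Write
$$G=\begin{pmatrix}G_+&F\\F^T&G_-\end{pmatrix}.$$
The matrices $G_\pm$ are diagonal, and $F$ has at most one non-zero entry in each row and column. For $U\ge S_+$ and $L\le S_-$, the matrices $U-G_+$ and $\kappa G_--L$ are positive definite. So we may define
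$$\Psi(U)=G_-+F^T(U-G_+)^{-1}F,\qquad\Phi(L)=\kappa G_+-\kappa^2F(\kappa G_--L)^{-1}F^T.$$
Both maps are continuous, reverse the order, and send diagonal matrices to diagonal matrices. By Schur complements,
$$U\oplus L\ge G\iff L\ge\Psi(U),\qquad U\oplus L\le\kappa G\iff U\le\Phi(L).\tag{9}$$
Since $U\oplus S_-\ge G$ and $S_+\oplus L\le\kappa G$, we have $\Psi(U)\le S_-$ and $\Phi(L)\ge S_+$.

Set $U_0=\kappa G_+$ and $U_{i+1}=\Phi(\Psi(U_i))$. Then $U_1\le U_0$, so the diagonal matrices $U_i$ decrease to a limit $U_+\ge S_+$. With $L_-=\Psi(U_+)$ we get $U_+=\Phi(L_-)$, and (9) gives $G\le U_+\oplus L_-\le\kappa G$. Exchanging $W_+$ and $W_-$, we obtain $L_+$ and $U_-$. ∎

**Theorem 4.2.** *Let $n\ge3$.*

4.2.1) *For every positive definite $T\in\mathcal T_n$, one has $\psi(\kappa_{\mathcal C}(T))\le\psi(\kappa_{\mathcal G}(T))/\sigma_n^2$.*

4.2.2) *Let $\kappa,\chi\ge1$ satisfy $\psi(\chi)=\psi(\kappa)/\sigma_n^2$. There are positive definite $T_L\in\mathcal T_n$ such that, as $L\to\infty$,*
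$$\operatorname{cond}(G_n(T_L),T_L)\to\kappa,\qquad\kappa_{\mathcal G}(T_L)\to\kappa,\qquad\kappa_{\mathcal C}(T_L)\to\chi.$$

4.2.3) *The supremum of $\kappa_{\mathcal C}(T)/\kappa_{\mathcal G}(T)$ over positive definite $T\in\mathcal T_n$ equals $1/\sigma_n^2$.*

*Proof.* 4.2.1) Let $\kappa>\kappa_{\mathcal G}(T)$, and define $\chi\ge\kappa$ by $\psi(\chi)=\psi(\kappa)/\sigma_n^2$. Choose a positive definite $G\in\mathcal G_n$ with $G<T<\kappa G$, and apply Lemma 4.1. Let $l_j^\pm$ and $u_j^\pm$ be the entries of $L_\pm$ and $U_\pm$ corresponding to $\mathbf e_j^\pm$.

Restrict $U_+\oplus L_-$ to $V_j$. By Lemma 2.2 and (5), we have $\sin^2\theta_j\,\psi(u_j^+/l_j^-)\le\psi(\kappa)$. Hence $u_j^+\le\chi\,l_j^-$, and in the same way $u_j^-\le\chi\,l_j^+$. Moreover, $U_\pm\le\kappa G_\pm\le\chi L_\pm$.

Let $C\in\mathcal C_n$ act on each $V_j$ as the smallest eigenvalue of $L_+\oplus L_-$ on that space. Then
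$$C\le L_+\oplus L_-\le T\le U_+\oplus U_-\le\chi C.$$
So $\kappa_{\mathcal C}(T)\le\chi$. Letting $\kappa$ decrease to $\kappa_{\mathcal G}(T)$ gives the assertion.

4.2.2) Choose $j$ with $\sin\theta_j=\sigma_n$. Apply Lemma 2.3 with $V=V_j$, $c_j+z_j=\chi$ and $c_j-z_j=1$, as Lemma 2.1 allows. Then $T_L$ is positive definite for large $L$, and $\operatorname{cond}(G_n(T_L),T_L)\to\kappa$ by Lemma 2.2 and (5).

The quadratic form of a circulant preconditioner takes the same value at $\mathbf e_j^+$ and $\mathbf e_j^-$. Hence $\kappa_{\mathcal C}(T_L)\ge\chi$, and
$$\psi(\chi)\le\psi(\kappa_{\mathcal C}(T_L))\le\frac{\psi(\kappa_{\mathcal G}(T_L))}{\sigma_n^2}\le\frac{\psi(\operatorname{cond}(G_n(T_L),T_L))}{\sigma_n^2}\longrightarrow\psi(\chi).$$
This proves the other two limits.

4.2.3) If $\kappa$ and $\chi$ are as in 4.2.2), then $\psi(\kappa/\sigma_n^2)=(\kappa-\sigma_n^2)^2/(\kappa\sigma_n^2)\ge\psi(\chi)$. So $\chi\le\kappa/\sigma_n^2$. Furthermore, $\chi/\kappa\to1/\sigma_n^2$ as $\kappa\to\infty$. The assertion now follows from 4.2.1) and 4.2.2). ∎

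## 5 Outliers of the preconditioned matrix

In the last example the whole gain comes from one plane $V_j$. We now ask how many eigenvalues can be involved.

Let $\operatorname{out}(P,T;R)$ be the number of eigenvalues of $P^{-1}T$ outside $[1,R]$, counted with multiplicity. Since $P$ can be rescaled, only the ratio of the endpoints matters. For $1<\kappa<R$, define
$$N_n(\kappa,R)=\max_T\ \min_C\ \operatorname{out}(C,T;R).$$
Here $C$ ranges over the circulant preconditioners, and $T$ ranges over the positive definite matrices in $\mathcal T_n$ such that $P\le T\le\kappa P$ for some $P\in\mathcal K_n$.

### 5.1 Upper bounds

We first estimate the effect of keeping only the circulant part of a preconditioner. The low rank approximation in the proof is the usual alternating direction argument (see, e.g., [2], and [8] for the low numerical rank of such blocks).

**Proposition 5.1.** *Let $1\le\kappa<R$ and $T\in\mathcal T_n$. Let $P\in\mathcal K_n$ be positive definite, and put $k=\operatorname{out}(P,T;\kappa)$. Then a positive multiple $C$ of $C_n(P)$ satisfies*
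$$\operatorname{out}(C,T;R)\le4k+4+4\lceil\log_2n\rceil\Bigl\lceil\log_9\frac{\kappa(R+1)}{R-\kappa}\Bigr\rceil.$$

*Proof.* Denote the two ceilings by $\ell$ and $a$, respectively. Put $\delta=\kappa9^{-a}\le(R-\kappa)/(R+1)$. By moving the $k$ outliers into $[1,\kappa]$, we obtain a symmetric $T'$ with $P\le T'\le\kappa P$ and $\operatorname{rank}(T-T')\le k$.

The numbers $p_j=\mathbf f_j^*P\mathbf f_j$ are the eigenvalues of $C_n(P)$, and $p_{-j}=p_j$. For a matrix $S$, write $\widehat S=(\mathbf f_j^*S\mathbf f_l/\sqrt{p_jp_l})_{j,l}$. Then $\widehat T$ has the same eigenvalues as $C_n(P)^{-1}T$.

The principal blocks of $\widehat P$ indexed by $1,\dots,h$ and by $-1,\dots,-h$ are identity matrices. So the corresponding blocks $A'$, $A''$ of $\widehat{T'}$ have their spectra in $[1,\kappa]$. Since $\widehat{T'}\ge0$, the block joining them has spectral norm at most $\kappa$. The corresponding block of $\widehat T$ is $X=(B_{jl}/\sqrt{p_jp_l})_{j,l}$. It is thus the sum of a matrix of norm at most $\kappa$ and a matrix of rank at most $k$.

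Let $Y=\operatorname{diag}(y_1,\dots,y_h)$. By (2), $\operatorname{rank}(YX+XY)\le2$. For $\xi>0$, put $Z_\xi=(Y-\xi I)(Y+\xi I)^{-1}$. Then
$$X-Z_\xi XZ_\xi=2\xi\,(Y+\xi I)^{-1}(YX+XY)(Y+\xi I)^{-1}$$
has rank at most $2$. Since $Z_\xi$ commutes with $Y$, this step can be repeated with $Z_\xi XZ_\xi$ in place of $X$.

Use $a$ times each of the values $\xi=2\cdot4^i/n$, $0\le i<\ell$. Every $y_j$ is within a factor $2$ of one of these values, for which $|y_j-\xi|/(y_j+\xi)\le1/3$. So the product of all the $Z_\xi$ has norm at most $3^{-a}$. Therefore $X=X_1+X_2$, with $\|X_1\|_2\le\delta$ and $\operatorname{rank}X_2\le k+2a\ell$.

Consider the Hermitian matrix
$$\begin{pmatrix}A'&X_1\\X_1^*&A''\end{pmatrix}\oplus I_{n-2h}.$$
Its spectrum lies in $[1-\delta,\kappa+\delta]$. Since $n-2h\le2$, it differs from $\widehat T$ by a matrix of rank at most $2k+2(k+2a\ell)+4$. As $(\kappa+\delta)/(1-\delta)\le R$, the assertion follows by interlacing, with $C=(1-\delta)C_n(P)$. ∎

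When $k=0$, a more precise bound follows from the fact that the planes on which $T$ is far from scalar must have widely separated frequencies.

**Proposition 5.2.** *Let $1<\kappa\le2$, $R\ge20$ and $\Omega=R/(\kappa-1)^2$. Then*
$$N_n(\kappa,R)\le1+\frac{2\log n}{\log\Omega}.$$

*Proof.* Let $P\le T\le\kappa P$, with $P\in\mathcal K_n$. Replacing $P$ by $(P+JPJ)/2$, we may assume that $P\mathbf e_j^\pm=p_j^\pm\mathbf e_j^\pm$. Put
$$\chi=\frac R{\kappa^2}\ge5,\qquad\rho=\frac{\chi-1}{\chi+1},\qquad r=\frac{\kappa-1}{\kappa+1},\qquad\rho_j=\frac{z_j}{c_j}.$$
We call $j\in\{1,\dots,h\}$ *exceptional* if $|\rho_j|\ge\rho$.

Let $j>l$ be exceptional. Lemma 2.2, applied to the plane spanned by $\mathbf e_j^\pm$ and $\mathbf e_l^\pm$, gives
$$|T^\pm_{jl}|\le r\sqrt{c_jc_l(1\pm\rho_j)(1\pm\rho_l)}.$$
Hence $|T^+_{jl}T^-_{jl}|\le r^2(1-\rho^2)c_jc_l$. By the Cauchy–Schwarz inequality, we also have $B_{jl}^2=(T^+_{jl}-T^-_{jl})^2/4\le r^2c_jc_l$.

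Squaring and subtracting the two identities in (2), and using (3), we get
$$z_jz_l=B_{jl}^2-\tfrac14\,\psi(y_j/y_l)\,T^+_{jl}T^-_{jl}.$$
Thus $\rho^2\le r^2+\frac14r^2(1-\rho^2)\psi(y_j/y_l)$. Since $\psi(\chi)\ge16\chi/25$, $\kappa\le2$ and $\Omega\ge20$, it follows that
$$\frac{y_j}{y_l}\ge\psi\Bigl(\frac{y_j}{y_l}\Bigr)\ge\frac{4(\rho^2-r^2)}{r^2(1-\rho^2)}=4\Bigl(\frac{\psi(\chi)}{\psi(\kappa)}-1\Bigr)\ge\frac{32}{25}\,\Omega-4\ge\Omega.$$
As $y_h/y_1\le n^2$, the number $m$ of exceptional indices is at most $1+2\log n/\log\Omega$.

If $j$ is not exceptional, then
$$\max(p_j^+,p_j^-)\le c_j+|z_j|\le\chi(c_j-|z_j|)\le\chi\kappa\min(p_j^+,p_j^-).$$
Let $C\in\mathcal C_n$ act on each $V_j$ as the smallest eigenvalue of $P$ on that space. Then $C\le T$. Moreover, $\mathbf x^TP\mathbf x\le\chi\kappa\,\mathbf x^TC\mathbf x$ on a subspace of codimension $m$, obtained by omitting one vector $\mathbf e_j^\pm$ for each exceptional $j$. On this subspace $\mathbf x^TT\mathbf x\le R\,\mathbf x^TC\mathbf x$. By the Courant–Fischer theorem, $\operatorname{out}(C,T;R)\le m$. ∎

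### 5.2 Construction of the example

**Lemma 5.3.** *Let $0<\varepsilon\le1/12$, and let $M$ be an odd integer with $\varepsilon^2M>1$. Let $m=2\nu$, where $\nu\ge1$ is an integer with $M^\nu\le n$, and let $\chi_1,\dots,\chi_m\in(1,\varepsilon^2M]$. Then there are a positive definite $T\in\mathcal T_n$ and indices $1\le j_1<\dots<j_m\le h$ such that:*

5.3.1) $c_{j_a}+z_{j_a}=\chi_a(c_{j_a}-z_{j_a})$ *for $a=1,\dots,m$;*

5.3.2) $(1-3\varepsilon)K_n(T)\le T\le(1+3\varepsilon)K_n(T)$;

5.3.3) $\operatorname{cond}(G_n(T),T)\le1+12\varepsilon$.

*Proof.* Put $\iota=2$ for even $n$ and $\iota=1$ for odd $n$. Let $j_1<\dots<j_m$ be the integers
$$M^i\qquad\text{and}\qquad\frac{n-\iota M^i}2,\qquad0\le i<\nu.$$
In this proof we abbreviate the index $j_a$ to $a$. The numbers $y_a$ are $\tan(\pi M^i/n)$ and $\cot(\pi\iota M^i/(2n))$. All these angles are at most $\pi/M$, and $\tan(\pi/M)\le M^{-1/2}$ because $M>144$. Since $\tan Mx\ge M\tan x$ for $0<Mx<\pi/2$, we obtain
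$$y_{a+1}\ge My_a,\qquad\sin\theta_a=\frac{2y_a}{1+y_a^2}\le\frac2{\sqrt M}.\tag{10}$$

By Lemma 2.1, there is $T_0\in\mathcal T_n$ with
$$s_a=\varepsilon^{2a}y_a,\qquad\text{so that }z_a=\frac{\varepsilon^{2a}}{w_a^2},\qquad\text{and}\qquad c_a=\frac{\chi_a+1}{\chi_a-1}\,z_a,$$
all its other parameters being zero. We take $T=T_L$ as in Lemma 2.3, where $V$ is the sum of the $m$ chosen planes. Then 5.3.1) holds, and
$$T^+_{aa}\ge2z_a,\qquad T^-_{aa}=\frac{2z_a}{\chi_a-1}\ge\frac{2z_a}{\varepsilon^2M}.\tag{11}$$

Let $a>b$, $d=a-b$ and $x=y_b/y_a$. By (10), $x\le M^{-d}\le\varepsilon^{2d}$. From (2) we get
$$T^+_{ab}=\frac{2(s_ay_a-s_by_b)}{w_aw_b(y_a^2-y_b^2)}=2\sqrt{z_az_b}\;\varepsilon^d\,\frac{1-\varepsilon^{-2d}x^2}{1-x^2},$$
$$T^-_{ab}=\frac{2(s_ay_b-s_by_a)}{w_aw_b(y_a^2-y_b^2)}=-2\sqrt{z_az_b}\;x\varepsilon^{-d}\,\frac{1-\varepsilon^{2d}}{1-x^2}.$$
The last fraction in each line lies in $[0,1]$, and $x\varepsilon^{-d}\le\varepsilon^d(\varepsilon^2M)^{-d}\le\varepsilon^d/(\varepsilon^2M)$. Together with (11), this gives
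$$|T^\pm_{ab}|\le\varepsilon^{|a-b|}\sqrt{T^\pm_{aa}T^\pm_{bb}}.$$
By Gershgorin's theorem, the two matrices $(T^\pm_{ab})_{a,b}$, symmetrically scaled to have unit diagonal, have their eigenvalues within $2\varepsilon/(1-\varepsilon)<3\varepsilon$ of $1$. So Lemma 2.3 gives 5.3.2) for large $L$. In particular, $T$ is positive definite.

Let $\rho$ be the quantity of Lemma 2.2 for the block (4) on a chosen plane. By (5) and (10),
$$4\rho^2\le\sin^2\theta_a\,\psi(\chi_a)\le\frac4M\,\varepsilon^2M=4\varepsilon^2.$$
On $V^\perp$ the matrices $K_n(T)$ and $G_n(T)$ coincide. Hence $(1-\varepsilon)G_n(T)\le K_n(T)\le(1+\varepsilon)G_n(T)$. With 5.3.2), we conclude that
$$\operatorname{cond}(G_n(T),T)\le\frac{(1+3\varepsilon)(1+\varepsilon)}{(1-3\varepsilon)(1-\varepsilon)}=1+\frac{8\varepsilon}{(1-3\varepsilon)(1-\varepsilon)}\le1+12\varepsilon.\qquad∎$$

**Theorem 5.4.** *Let $1<\kappa<R$ and $\Omega=R/(\kappa-1)^2$.*

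5.4.1) *If $\kappa\le2$, then for every $n\ge3$ there is a positive definite $T\in\mathcal T_n$ such that $\operatorname{cond}(G_n(T),T)\le\kappa$, while every circulant preconditioner $C$ satisfies*
$$\operatorname{out}(C,T;R)\ge2\Bigl\lfloor\frac{\log n}{\log(300\,\Omega)}\Bigr\rfloor.$$

5.4.2) *If $\kappa\le2$ and $R\ge20$, then*
$$2\Bigl\lfloor\frac{\log n}{\log(300\,\Omega)}\Bigr\rfloor\le N_n(\kappa,R)\le1+\frac{2\log n}{\log\Omega}.$$
*In this range, $N_n(\kappa,R)\sim2\log n/\log\Omega$ whenever $\Omega\to\infty$ and $\log\Omega=o(\log n)$.*

5.4.3) *For all fixed $1<\kappa<R$, one has $N_n(\kappa,R)=\Theta(\log n)$ as $n\to\infty$.*

*The last two assertions remain true if $\mathcal K_n$ is replaced by $\mathcal G_n$ in the definition of $N_n$.*

*Proof.* 5.4.1) Put $\nu=\lfloor\log n/\log(300\,\Omega)\rfloor$. If $\nu=0$, take $T=I$. Otherwise, let $\varepsilon=(\kappa-1)/12$ and let $M$ be an odd integer in $[288\,\Omega,300\,\Omega]$. Then $\varepsilon^2M\ge2R$ and $M^\nu\le n$. Apply Lemma 5.3 with $\chi_a=2R$ for every $a$. By 5.3.3), $\operatorname{cond}(G_n(T),T)\le\kappa$.

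Suppose that $C^{-1}T$ has $k_+$ eigenvalues above $R$ and $k_-$ eigenvalues below $1$, with $k_++k_-<m=2\nu$. Then $\mathbf x^TT\mathbf x\le R\,\mathbf x^TC\mathbf x$ on a subspace of codimension $k_+$, and $\mathbf x^TT\mathbf x\ge\mathbf x^TC\mathbf x$ on a subspace of codimension $k_-$. By counting dimensions, there is a non-zero $\boldsymbol\alpha\in\mathbb R^m$ such that
$$\mathbf x_+=\sum_a\alpha_a\mathbf e_{j_a}^+\qquad\text{and}\qquad\mathbf x_-=\sum_a\alpha_a\mathbf e_{j_a}^-$$
belong to the first and to the second subspace, respectively. Since $\mathbf x_+^TC\mathbf x_+=\mathbf x_-^TC\mathbf x_-$, we get $\mathbf x_+^TT\mathbf x_+\le R\,\mathbf x_-^TT\mathbf x_-$. But 5.3.1) and 5.3.2) give
$$\mathbf x_+^TT\mathbf x_+\ge2R\,\frac{1-3\varepsilon}{1+3\varepsilon}\,\mathbf x_-^TT\mathbf x_-\ge\frac65R\,\mathbf x_-^TT\mathbf x_-,$$
a contradiction.

5.4.2) This follows from 5.4.1) and Proposition 5.2.

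5.4.3) The lower bound follows from 5.4.1), applied with $\min(\kappa,2)$ in place of $\kappa$. The upper bound is Proposition 5.1 with $k=0$.

Finally, the lower bounds are obtained with a multiple of $G_n(T)$, and $\mathcal G_n\subset\mathcal K_n$. This proves the last statement. ∎

### 5.3 Conjugate gradient steps

Outliers which lie close together may cost few iterations. We now spread them out, so that the gain appears in the iteration count. We start the method from the zero vector and measure errors in the norm $\|\mathbf x\|_T=(\mathbf x^TT\mathbf x)^{1/2}$. The choice of the initial error below follows Greenbaum [13].

**Corollary 5.5.** *Let $1<\kappa\le2$. For every sufficiently large $n$ there is a positive definite $T\in\mathcal T_n$ with the following properties.*

5.5.1) *With the preconditioner $G_n(T)$ and any right-hand side, the error after $k$ conjugate gradient steps is at most $((\kappa-1)/(\kappa+1))^k$ times the initial error.*

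5.5.2) *For every circulant preconditioner there is a right-hand side for which at least $\frac12(\ln n)^{1/4}$ steps are needed to halve the error.*

*Proof.* Put $\varepsilon=(\kappa-1)/12$, $\nu=\lfloor\frac14\sqrt{\ln n}\rfloor$ and $m=2\nu$. Let $M$ be the least odd integer not smaller than $1000^m/\varepsilon^2$. For large $n$ we have $\ln M\le16\nu$, hence $M^\nu\le n$, and also $m\ge\frac14\sqrt{\ln n}$. Apply Lemma 5.3 with $\chi_a=1000^a$. Then 5.5.1) follows from 5.3.3) and the standard error bound.

Let $C$ be a circulant preconditioner. Let $\lambda_1$ be the least eigenvalue of $C^{-1}T$. As long as possible, let $\lambda_{i+1}$ be the least eigenvalue not smaller than $10\lambda_i$. This defines $\lambda_1,\dots,\lambda_N$, and every eigenvalue lies in some interval $[\lambda_i,10\lambda_i)$.

By 5.3.1), $C^{-1}K_n(T)$ has two eigenvalues with ratio $1000^a$. By 5.3.2) and the Courant–Fischer theorem, $C^{-1}T$ has two eigenvalues whose ratio is within a factor $2$ of $1000^a$. So $1000^a$ is within a factor $20$ of some $\lambda_i/\lambda_l$. Different values of $a$ require different pairs $(i,l)$, and thus $N\ge\sqrt m\ge\frac12(\ln n)^{1/4}$.

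The absolute values at $0$ of the Lagrange polynomials with nodes $\lambda_1,\dots,\lambda_N$ are
$$\omega_i=\prod_{l\ne i}|1-\lambda_i/\lambda_l|^{-1}\le9^{1-i}\prod_{d\ge1}(1-10^{-d})^{-1}\le\frac98\,9^{1-i}.$$
Hence $\omega:=\sum_i\omega_i\le81/64$. Choose the right-hand side so that the initial error is $\sum_i\sqrt{\omega_i}\,\mathbf v_i$, where the $\mathbf v_i$ are corresponding $T$-orthonormal eigenvectors. Its squared norm is $\omega$.

After $k<N$ steps the squared error is $\sum_i\omega_ip(\lambda_i)^2$, for a polynomial $p$ of degree at most $k$ with $p(0)=1$. By interpolation and the Cauchy–Schwarz inequality,
$$1\le\Bigl(\sum_i\omega_i|p(\lambda_i)|\Bigr)^2\le\omega\sum_i\omega_ip(\lambda_i)^2.$$
So the error is at least $1/\omega\ge64/81$ times the initial one. This proves 5.5.2). ∎

## 6 Conclusions

We compared γ-matrices with symmetric circulant matrices as preconditioners of real symmetric positive definite Toeplitz matrices. The squared Frobenius error can fall only to $5/6$ or $1/2$ of its circulant value, according to the parity of $n$. In contrast, the best condition number can fall by a factor arbitrarily close to $1/\sigma_n^2$, which is of order $n^2$, and never by more.

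For fixed $1<\kappa<R$, a γ-matrix giving condition number at most $\kappa$ saves at most order $\log n$ eigenvalues outside $[1,R]$. The Frobenius-optimal γ-matrix attains this order, and no orthogonally diagonalizable real algebra containing $\mathcal C_n$ exceeds it.

The examples of Sections 4 and 5 contain a large parameter $L$, and we do not assert that they are well conditioned. We also do not claim that the constant $300$ in Theorem 5.4 or the exponent $1/4$ in Corollary 5.5 is optimal.
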